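# Manifold-Valued Sliding Variables: Global Robust Tracking for Fully Actuated Systems with a Discontinuity That Is Never Crossed

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work constructs a sliding variable for fully actuated systems of any order on any connected manifold without boundary. The variable takes values in the manifold itself. It yields a memoryless feedback that tracks from every initial state and whose discontinuity set is repelling: every Carathéodory solution leaves the set at once and never returns, so the input is continuous for all positive time. This holds for all matched disturbances and inertia errors within known bounds, and for all references that remain, with their derivatives, in a known compact set. The error converges exponentially to a ball of prescribed size, and to zero if the model is exact. Exact state measurements and unsaturated inputs are assumed. An adaptive version for linearly parametrized mechanical systems and a closed-form quaternion controller are also derived.

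## I. INTRODUCTION

The configuration space of a robot or spacecraft is rarely Euclidean, and its topology limits what feedback can do. If it is a compact manifold, no continuous static feedback is globally asymptotically stabilizing [1]. Smooth tracking controllers therefore settle for almost global convergence [2], [3], with arbitrarily long transients near the excluded set. Hybrid controllers recover global tracking on SO(3) [4] and on general manifolds [5], and additional controller states can remove the jumps from their input [6]. Another remedy shifts the reference according to the initial state [7]. These global methods all rely on memory.

Sliding variables reduce a tracking problem to a hierarchy of first-order ones [8]. Lopez and Slotine [9] proposed that a *benign discontinuity* in a quaternion sliding variable could deliver global tracking, robustness, and a continuous input without switching logic. Their variable is specific to $\mathbb S^3$, however, and their torque jumps when the body passes through a half-turn. The closest theory of discontinuities that are never crossed is that of *smooth repulsive* feedback, introduced by Rifford. Rifford and Trélat [10] construct such feedback for driftless systems without singular minimizers, with a fixed target and no uncertainty. In the Riemannian case their feedback follows minimizing geodesics. These can graze the cut locus, which leaves no margin against disturbances or target motion.

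The main contribution of this work is a proof that the goal of [9] can be met on *every* connected manifold without boundary. For a fully actuated system with known bounds on the uncertainty and the reference, and no input limits, Theorem 1 gives a memoryless, globally convergent feedback whose discontinuity is never met after the initial instant. The manifold needs no symmetry and may be noncompact, so SE(3) and connected free spaces among obstacles are included. The proof uses a sliding variable that is a point of the manifold, together with a potential that makes the cut locus repelling with a margin. Theorem 2 adds adaptation, and Theorem 3 gives an explicit attitude controller.

## II. BACKGROUND & PROBLEM FORMULATION

Let $M$ be a smooth connected manifold without boundary. Choose a complete Riemannian metric with sectional curvature at most $1$ and injectivity radius at least $2\pi$. If $M$ is compact, any metric has these properties after scaling. Otherwise, scale a complete metric with bounded curvature and positive injectivity radius, which always exists [11]. The metric is a design choice and need not be the kinetic energy. Write $d$ for its distance and $D_t$ for its covariant derivative.

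For a unit tangent vector $v$, the *cut time* $c(v)\in[2\pi,\infty]$ is the supremum of the times up to which its geodesic is minimizing. For $v\in T_yM$ define
$$g(v)=\frac{|v|}{c(v/|v|)},\qquad g(0)=0,\qquad \Pi(v)=(\exp_yv,\,y).$$
The *cut locus* is $\mathcal C=\Pi(\{g=1\})\subset M\times M$. The following facts are classical [12].

- **(G1)** The function $c$ is continuous, $\mathcal C$ is closed, and each slice $\{p:(p,y)\in\mathcal C\}$ has measure zero. The map $\Pi$ is a diffeomorphism from $\{g<1\}$ onto the complement of $\mathcal C$.
- **(G2)** A pair in $\mathcal C$ is joined by two minimizing geodesics or is conjugate along a minimizing geodesic.
- **(G3)** The open ball of radius $\pi/2$ about any point $\sigma$ is strongly convex. By Hessian comparison, $-\log\cos d(\cdot,\sigma)$ has Hessian at least the identity on it.

The system has order $m+1$, where $m\geq0$:
$$D_t^m\dot q=f(t,x)+B(t,x)u. \tag{1}$$
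The state is $x=(q,v_1,\dots,v_m)\in X$, with $v_j=D_t^{j-1}\dot q\in T_qM$, and the input is $u\in T_qM$. The unknown terms $f$ and $B$ are measurable in $t$ and continuous in $x$. A mechanical system has $m=1$, with $B$ the inverse inertia. A *solution* always means a Carathéodory solution, i.e., a locally absolutely continuous state trajectory satisfying (1) almost everywhere.

The goal is a locally bounded feedback, depending only on the current state and reference, that tracks $q_d(t)$ from every initial state with an input that never jumps.

## III. MANIFOLD-VALUED SLIDING VARIABLES

### A. Overview

In Euclidean space the usual sliding variable is a multiple of $(1+\lambda^{-1}\frac{d}{dt})^m(q-q_d)$. On a manifold the subtraction becomes discontinuous. This section reverses the two operations: a smooth version of $1+\lambda^{-1}\frac{d}{dt}$ is applied to $q$ and $q_d$ separately, and only then are the results compared. The discontinuity then lies in a variable whose velocity the input commands directly.

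### B. Sliding Variables in $M$

Fix $\lambda>0$. The *lead* of a curve $p(t)$ is
$$p^+=\exp_p\!\Big(\frac{\arctan(|\dot p|/\lambda)}{|\dot p|}\,\dot p\Big). \tag{2}$$
The map $\dot p\mapsto p^+$ is a diffeomorphism from $T_pM$ onto the open ball of radius $\pi/2$ about $p$. Its inverse is
$$\dot p=F(p,p^+),\qquad F(p,\sigma)=\lambda\nabla_p\log\cos d(p,\sigma). \tag{3}$$
Thus $p$ moves toward its lead with speed $\lambda\tan d(p,p^+)$. Similar unbounded gains are used in funnel control [13], including on manifolds [14].

Set $\sigma_0=q$ and $\sigma_{j+1}=\sigma_j^+$, and define $\sigma_j^d$ from $q_d$ in the same way. The *sliding variable* is $\sigma_m\in M$, and the sliding surface is $\sigma_m=\sigma_m^d$.

By induction, $\dot\sigma_{j-1}$ is an invertible affine function of $v_j$ when $q,v_1,\dots,v_{j-1}$ are fixed. Hence $v_j\mapsto\sigma_j$ is a diffeomorphism onto a ball, and $x\mapsto(\sigma_0,\dots,\sigma_m)$ is a diffeomorphism from $X$ onto the set of chains with $d(\sigma_{j-1},\sigma_j)<\pi/2$. In these coordinates (1) becomes
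$$\dot\sigma_{j-1}=F(\sigma_{j-1},\sigma_j)\quad(1\le j\le m),\qquad \dot\sigma_m=h(x)+G(x)(f+Bu), \tag{4}$$
where $h$ and $G$ are known and smooth, and $G$ is invertible. The tracking error is measured by
$$\mathcal E=\max_{0\le j\le m}d(\sigma_j,\sigma_j^d).$$
On compact subsets of $X$ it is equivalent to any Riemannian distance between the actual and desired states. Proposition 1 shows that convergence passes down the chain.

**Proposition 1.** *Let $Q\subset M$ be compact, $\nu>0$, and $0<\lambda'<\lambda$. There is $\Gamma\geq1$ with the following property. If $p,y$ are $C^1$ curves with $y\in Q$, $|\dot y|\le\nu$, and $d(p^+,y^+)\le Ae^{-\lambda't}+\delta$ for $t\geq0$, where $A,\delta\geq0$, then*
$$d(p,y)\le\max\{d(p(0),y(0)),\Gamma A\}\,e^{-\lambda't}+\Gamma\delta .$$

*Proof.* Write $\ell=d(p,y)$, $\ell^+=d(p^+,y^+)$, and $\arctan(\nu/\lambda)=\pi/2-2\kappa$. Suppose $\ell>\Gamma\ell^+$. Since $\ell\le\ell^++\pi$, a large $\Gamma$ forces $\ell^+<\kappa$. Then $d(y,p^+)\le\pi/2-\kappa$, and compactness gives $|\dot y-F(y,p^+)|\le C\ell^+$.

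Both $p$ and $y$ lie in the convex ball about $p^+$. The first variation formula and (G3) give $\dot\ell\le-\lambda\ell+C\ell^+$, which is at most $-\lambda'\ell$ for large $\Gamma$. This applies whenever $\ell$ exceeds the claimed bound, so comparison proves the bound. ∎

### C. A Repelling Potential for the Cut Locus

The distance from $\sigma_m$ to $\sigma_m^d$ is singular on the cut locus, which moves with the reference. A locally bounded input can keep the state away from it only if it moves at a locally bounded speed. Lemma 1 supplies the needed estimate. For a fixed base point it is due to Itoh and Tanaka [15] and Li and Nirenberg [16]; see [17] for surfaces. Here the base point must vary in any dimension, so a proof is given.

**Lemma 1.** *The cut time is locally Lipschitz on the part of the unit tangent bundle where it is finite.*

*Proof.* Work in a compact neighborhood on which $c$ is finite; constants depend only on it. Embed $M$ isometrically in a Euclidean space, let $\mathrm{pr}$ be the normal retraction of a tubular neighborhood, and let $E=\frac12\int|\dot\gamma|^2$ denote the energy of a curve.

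Take unit vectors $v,\tilde v$ at a small distance $\delta$, with geodesics $\gamma,\tilde\gamma$. Take $T\in(c(v),c(v)+1)$. There is a geodesic $\eta$ on $[0,T]$ with the endpoints of $\gamma$ and $E(\eta)<E(\gamma)$. Put $\kappa=|\dot\eta(T)-\dot\gamma(T)|>0$. Smoothness of the geodesic flow gives
$$\|\eta-\gamma\|_{C^2}\le C\kappa,\qquad\|\tilde\gamma-\gamma\|_{C^2}\le C\delta .$$

First transplant the competitor by setting $\tilde\eta=\mathrm{pr}(\eta+\tilde\gamma-\gamma)$, which has the endpoints of $\tilde\gamma$. Consider
$$\Delta(\zeta)=E\big(\mathrm{pr}(\zeta+\tilde\gamma-\gamma)\big)-E(\zeta).$$
Its Lagrangian is $O(\delta)$, together with two derivatives in position and velocity. The curve $\gamma$ is critical for both terms under variations with fixed endpoints. For small $\kappa$, Taylor's formula along $\mathrm{pr}(\gamma+r(\eta-\gamma))$, $0\le r\le1$, therefore gives $|\Delta(\eta)-\Delta(\gamma)|\le C\delta\kappa^2$. For $\kappa$ bounded below, the same estimate follows from $|\Delta|\le C\delta$. Hence
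$$E(\tilde\eta)\le E(\tilde\gamma|_{[0,T]})+C\delta\kappa^2. \tag{5}$$
Also $\|\tilde\eta-\tilde\gamma\|_{C^2}\le C\kappa$, so $|D_t\dot{\tilde\eta}|\le C\kappa$. The vector $\xi=\dot{\tilde\eta}(T)-\dot{\tilde\gamma}(T)$ is the projection of $\dot\eta(T)-\dot\gamma(T)$ onto a nearby tangent space, so $\kappa/2\le|\xi|\le\kappa$.

Now let $\zeta$ follow $\tilde\eta$ until time $T$ and $\tilde\gamma$ until $T+\tau$, with $\tau$ small. Cut its corner by the variation
$$\zeta_r(t)=\mathrm{pr}\big(\zeta(t)-r\max\{0,\tau-|t-T|\}\,\xi\big).$$
The derivative of $E(\zeta_r)$ at $r=0$ is $-\tau|\xi|^2+O(\tau^2\kappa^2)$, and the second derivative is $O(\tau\kappa^2)$ for $0\le r\le1$. A fixed small $r$ thus lowers the energy by at least $\tau\kappa^2/C$.

For $\tau=C'\delta$ with $C'$ large, this exceeds the loss in (5). So $\tilde\gamma$ does not minimize on $[0,T+\tau]$, and $c(\tilde v)\le T+C'\delta$. Let $T\downarrow c(v)$, then exchange $v$ and $\tilde v$. ∎

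Proposition 2 turns this estimate into a potential. The symbols $\nabla_1$ and $\nabla_2$ denote gradients in its two arguments.

**Proposition 2.** *There is a continuous $\rho:M\times M\to[0,\infty]$ such that:*

1. *$\rho\geq d$, with equality where $d\le\pi$;*
2. *$\rho=\infty$ exactly on $\mathcal C$, and $\rho^2$ is smooth off $\mathcal C$;*
3. *for each compact subset of $M\times M$ there is $L$ such that, at its points with $0<\rho<\infty$,*
$$1+\rho^2+|\nabla_2\rho|\le L\,|\nabla_1\rho|. \tag{6}$$

*Proof.* Let $\Omega=\{1/2<g<1\}$, and let $\partial_r$ be the unit radial field in the fibers of $TM$. By Lemma 1, $dg$ is essentially bounded on bounded subsets of $\Omega$. Moreover $\partial_rg=g/|v|\geq1/(2|v|)$.

Mollify $g$ in the charts of a fine, locally finite cover of $\Omega$, and glue with a partition of unity. Each mollification inherits these derivative bounds up to an arbitrarily small error. The terms containing derivatives of the partition are controlled by the uniform approximation errors, which can be chosen chart by chart. This gives a smooth $\tilde g$ on $\Omega$ with
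$$|\tilde g-g|\le(1-g)/4,\qquad\partial_r\tilde g\geq1/(4|v|),$$
and with $d\tilde g$ bounded on bounded sets.

Let $\chi(r)=\chi_0(r)/(1-r)$, where $\chi_0$ is smooth, nondecreasing, zero for $r\le3/4$, and one near $r=1$. Then $\chi'\geq\chi^2$, and $\chi(\tilde g)$ extends smoothly by zero to $\{g\le1/2\}$. Define
$$\hat\rho=|v|+\chi(\tilde g)\ \text{ on }\{g<1\},\qquad\rho=\hat\rho\circ\Pi^{-1}\ \text{ off }\mathcal C,\qquad \rho=\infty\ \text{ on }\mathcal C.$$
Continuity and the first two properties follow from (G1).

On bounded sets, off the zero section,
$$1+\hat\rho^2+|d\hat\rho|\le C\big(1+\chi'(\tilde g)\big)\le C'\partial_r\hat\rho .$$
Since $d\Pi(\partial_r)$ is a unit vector in the first factor, $|\nabla_1\rho|\geq\partial_r\hat\rho$. This bounds $1+\rho^2$ as required.

Next let $V$ be the horizontal lift of a unit vector $e\in T_yM$. The vector $V-(V\hat\rho/\partial_r\hat\rho)\partial_r$ is bounded and annihilates $\hat\rho$. Its image under $d\Pi$ is $(e',e)$ with $|e'|\le C$. Therefore
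$$|\langle\nabla_2\rho,e\rangle|=|\langle\nabla_1\rho,e'\rangle|\le C|\nabla_1\rho|. \qquad∎$$

*Remark 1.* The estimates use bounds on $d\Pi$ but none on its inverse. This is why conjugate points do no harm.

### D. Normals to the Cut Locus

A global result must also exclude solutions that start on $\mathcal C$ and stay there. This requires a normal direction, although $\mathcal C$ need not be a manifold. The next lemma follows the pattern of the proof of Sard's theorem.

**Lemma 2.** *Let $\Psi$ be a smooth map between manifolds, and let $\gamma$ be a Lipschitz curve in its target. For almost every $t$, the vector $\dot\gamma(t)$ lies in $\operatorname{im}d\Psi(z)$ for all $z\in\Psi^{-1}(\gamma(t))$.*

*Proof.* Induct on the dimension $k$ of the domain. If $k=0$, the domain is countable, and the times at which $\gamma$ passes through a given point with nonzero velocity are isolated.

For $k>0$ and each $r$, cover the points of rank $r$ by countably many relatively compact coordinate boxes in which $\Psi(z_1,z_2)=(z_1,\varphi(z_1,z_2))$, with $z_1\in\mathbb R^r$. At these points $\partial_{z_2}\varphi=0$. Those at which some derivative of $\partial_{z_2}\varphi$ is nonzero lie on countably many smooth hypersurfaces. The induction hypothesis for the restrictions of $\Psi$ disposes of them.

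At any remaining point $z$, Taylor's formula gives, for all $z'$ in the box,
$$\operatorname{dist}\big(\Psi(z')-\Psi(z),\operatorname{im}d\Psi(z)\big)\le C|z_1'-z_1|^2+C|z'-z|^{k+1}.$$
Let $S_j$ consist of the pairs $(t,z)$ with such a $z$, with $\gamma(t)=\Psi(z)$, and with
$$\operatorname{dist}\big(\gamma(t')-\gamma(t),\operatorname{im}d\Psi(z)\big)\geq|t'-t|/j\quad\text{for }|t'-t|\le1/j .$$
Every remaining failure of the conclusion at a time of differentiability belongs to some $S_j$.

For two pairs in $S_j$ one has $|z_1'-z_1|\le C|t'-t|$. If their times lie in a sufficiently short interval, it follows that $|t'-t|\le C_j|z'-z|^{k+1}$. Covering the box by $O(\delta^{-k})$ cubes of side $\delta$ shows that these times have outer measure $O(\delta)$. Let $\delta\to0$. ∎

**Proposition 3.** *One can assign to each $(p,y)\in\mathcal C$ a unit vector $n\in T_pM$ and a vector $n'\in T_yM$, with $|n'|$ bounded on compact sets, so that every Lipschitz curve $(p(t),y(t))$ in $\mathcal C$ satisfies $\langle n,\dot p\rangle=\langle n',\dot y\rangle$ almost everywhere.*

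*Proof.* Parametrize minimizing geodesics from $y$ to $p$ on $[0,1]$. If there are two, take $n=\dot\gamma_1(1)-\dot\gamma_2(1)$ and $n'=\dot\gamma_1(0)-\dot\gamma_2(0)$. Otherwise (G2) gives a nonzero Jacobi field $\mathcal J$ vanishing at both ends; take $n=D_t\mathcal J(1)$ and $n'=D_t\mathcal J(0)$. In both cases $n\neq0$, and smoothness of the geodesic flow gives $|n'|\le C|n|$ on compact sets. Divide both vectors by $|n|$.

Along the curve, $\frac12d(p,y)^2$ is differentiable almost everywhere. Each minimizing geodesic provides a smooth upper support function for $\frac12d^2$. So this derivative equals $\langle\dot\gamma_i(1),\dot p\rangle-\langle\dot\gamma_i(0),\dot y\rangle$ for each of them, and subtraction settles the first case.

In the second case, Lemma 2 applied to $\Pi$ gives, at almost every time, a Jacobi field $\mathcal I$ with end values $\dot y$ and $\dot p$. The identity follows because $\langle D_t\mathcal J,\mathcal I\rangle-\langle\mathcal J,D_t\mathcal I\rangle$ is constant along the geodesic. ∎

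### E. Comparison to Sliding Variables in $\mathbb S^3\times\mathbb R^3$

The variable of [9] is $\omega_e+\lambda\,\mathrm{sgn}_+(q_e^\circ)\vec q_e$. Off its switching set it is unchanged when the quaternion flips sign, which is the continuity observed there. But the set $q_e^\circ=0$ depends on attitude alone, so a moving body can cross it. For a spin about $\vec q_e$, the PD torque of [9] then jumps by $2\lambda K\vec q_e$.

On the unit sphere, (2) is simply the normalization of $\dot q_e+\lambda q_e$. The switching set becomes $\dot q_e^\circ+\lambda q_e^\circ=0$, from which the torque can push the state directly. Velocity-dependent switching also appears, with hysteresis, in the backstepping design of [4].

## IV. CONTROL WITH MANIFOLD-VALUED SLIDING VARIABLES

### A. Overview

This section builds a Lyapunov function for (4) and derives robust and adaptive controllers from it. Three assumptions are used.

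**Assumption 1.** There is a known continuous $\mathcal F$ with $|f(t,x)|\le\mathcal F(x)$.

**Assumption 2.** There are known smooth positive functions $b,\bar b$ with $\langle B(t,x)u,u\rangle\geq b(x)|u|^2$ and $\|B(t,x)\|\le\bar b(x)$.

**Assumption 3.** The reference is $C^{m+1}$, and $(q_d,\dot q_d,\dots,D_t^m\dot q_d)$ stays in a known compact set.

Assumption 3 gives a compact $Q\subset M$ and $\nu>0$ with $\sigma_j^d\in Q$ and $|\dot\sigma_j^d|\le\nu$ for $0\le j\le m$. Write $y=\sigma_m^d$. The discontinuity set will be
$$\Sigma=\{(x,y):(\sigma_m(x),y)\in\mathcal C\}.$$
It is closed, and it has measure zero in $X$ for each $y$. Below, *locally bounded* includes neighborhoods of points of $\Sigma$.

### B. Nominal Sliding Dynamics

Let $\rho=\rho(\sigma_m,y)$, and let $P$ be parallel transport from $y$ to $\sigma_m$ along the minimizing geodesic. Off $\Sigma$ define
$$w=P\dot y-\frac{\langle\nabla_1\rho,P\dot y\rangle+\langle\nabla_2\rho,\dot y\rangle+\lambda\rho\sqrt{1+\rho^2}}{|\nabla_1\rho|^2}\,\nabla_1\rho,\qquad a_0=G^{-1}(w-h). \tag{7}$$
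Near $\sigma_m=y$ this reduces to $w=P\dot y+\lambda\sqrt{1+\rho^2}\,\exp_{\sigma_m}^{-1}y$, so $w$ and $a_0$ are smooth off $\Sigma$. By (6) they are locally bounded. If $f+Bu=a_0$, then $\dot\sigma_m=w$ and
$$\dot\rho=-\lambda\rho\sqrt{1+\rho^2}. \tag{8}$$

The Lyapunov function must also keep the velocities finite. Put $Y_j=\tan d(\sigma_{j-1},\sigma_j)$ for $1\le j\le m$, and make the following choices in order.

- Choose a continuous nondecreasing $N$ with $|w|\le\lambda N(\rho)$ for $y\in Q$ and $|\dot y|\le\nu$.
- Choose $\bar Y>\max\{N(2),\nu/\lambda,\sqrt{2m}\}$.
- Choose a smooth convex $\Lambda\geq0$ on $[0,\infty)$ that vanishes exactly on $[0,\bar Y]$ and has $\Lambda'(Y)=Y^3$ for large $Y$. Set $H(Y)=\int_0^Y\Lambda'(r)(1+r^2)^{-1}dr$.
- Choose a smooth convex $\Theta$ with $\Theta(r)=r$ on $[0,1]$ and $\Theta'(r^2)\geq m\Lambda(N(r))$ for all $r\geq0$. This is possible because the right side vanishes for $r\le2$.

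Define
$$W(x,y)=\Theta(\rho^2)+\sum_{j=1}^mjH(Y_j). \tag{9}$$
This function is smooth off $\Sigma$ and tends to $\infty$ at $\Sigma$. Its sublevel sets in $X\times Q$ are compact, and $W\geq d(\sigma_m,y)^2$. There is also $e_*\in(0,1)$ such that $W=d(\sigma_m,y)^2$ whenever $\mathcal E<e_*$.

Proposition 4 shows that the nominal dynamics bring $W$ down from infinity in arbitrarily short time.

**Proposition 4.** *There is a continuous increasing $\alpha$, with $\alpha(r)\geq2\lambda r$ and $\int_1^\infty dr/\alpha(r)<\infty$, such that $\dot W\le-\alpha(W)$ off $\Sigma$ whenever $f+Bu=a_0$.*

*Proof.* Put $Y_{m+1}=|w|/\lambda$. By (4), the distance $d(\sigma_{j-1},\sigma_j)$ grows at rate at most $\lambda(Y_{j+1}-Y_j)$. Convexity gives
$$\tfrac{d}{dt}H(Y_j)\le\lambda\Lambda'(Y_j)(Y_{j+1}-Y_j)\le\lambda\big(\Lambda(Y_{j+1})-\Lambda(Y_j)\big).$$
Summing with weights $j$ and using (8),
$$\dot W\le-2\lambda\Theta'(\rho^2)\rho^2\sqrt{1+\rho^2}+m\lambda\Lambda(N(\rho))-\lambda\sum_{j=1}^m\Lambda(Y_j).$$
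The middle term vanishes for $\rho\le2$, and for $\rho>2$ it is at most half the magnitude of the first. Denote the summands of (9) by $W_0,\dots,W_m$. Then $\dot W\le-\sum_j\alpha_j(W_j)$, where
$$\alpha_0(\Theta(r))=\lambda\Theta'(r)\,r\max\{2,\sqrt r\},\qquad\alpha_j(jH(Y))=\lambda\Lambda(Y)\quad(j\geq1).$$

Each $\alpha_j$ is continuous and increasing. It satisfies $\alpha_j(r)\geq2\lambda r$ because $r\Theta'(r)\geq\Theta(r)$ and $\Lambda\geq(1+\bar Y^2)H\geq2mH$. Each $1/\alpha_j$ is integrable at infinity: for $j=0$ the integral becomes $\int dr/(\lambda r^{3/2})$, and for $j\geq1$ the function $\alpha_j$ grows quadratically. Some $W_j$ is at least $W/(m+1)$, so one may take
$$\alpha(r)=\max\{2\lambda r,\ \min_j\alpha_j(r/(m+1))\}. \qquad∎$$

### C. Robust Sliding Control

Uncertainty is handled by a boundary layer, in the manner of [8], [18]. Define
$$s=G^\top\nabla_{\sigma_m}W,$$
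where the other points of the chain are held fixed. For a mechanical system, $s=\partial W/\partial\dot q$.

Let $u_0(x,y,\dot y)$ be any feedforward term that is locally bounded and smooth off $\Sigma$. Two useful choices are $u_0=0$ and, given a smooth nominal model, $u_0=\hat B^{-1}(a_0-\hat f)$. By local boundedness there is a smooth $K(x)>0$ with
$$|f+Bu_0-a_0|\le K(x) \tag{10}$$
off $\Sigma$, for all admissible $f$, $B$, and references. For an accuracy $\varepsilon\in(0,1]$, put $\Phi=2\lambda\varepsilon^2$ and
$$u=\begin{cases}u_0-\dfrac{K^2s}{b\sqrt{K^2|s|^2+\Phi^2}}&\text{off }\Sigma,\\[2ex]-\bar K\,G^\top n&\text{on }\Sigma.\end{cases} \tag{11}$$
Here $n$ comes from Proposition 3, and $\bar K(x)$ is continuous and large enough that, on $\Sigma$ and for $y\in Q$,
$$b\bar K\|G^{-1}\|^{-2}>|h|+\|G\|\mathcal F+\nu|n'|. \tag{12}$$
The law (11) is memoryless, locally bounded, and smooth off $\Sigma$. Theorem 1 shows that its discontinuity is never crossed.

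**Theorem 1.** *Consider (1) under Assumptions 1–3 with the control law (11). Let $0<\lambda'<\lambda$, and let $\Gamma$ be given by Proposition 1.*

1. *A solution exists from every initial state, including those in $\Sigma$, and every solution extends to $[0,\infty)$.*
2. *Every solution lies outside $\Sigma$ for all $t>0$. Its input is bounded and continuous on $(0,\infty)$.*
3. *Let $\theta\in[0,1]$ be the essential supremum of $|f+Bu_0-a_0|/K$ along the solution. For each $t_0>0$ there is $C$, independent of the solution, of the admissible $f,B,q_d$, and of $\varepsilon$, such that*
$$\mathcal E(t)\le C\min\{1,\mathcal E(0)\}\,e^{-\lambda't}+\Gamma^m\varepsilon\theta\qquad(t\geq t_0). \tag{13}$$
*One may take $t_0=0$ if $M$ is compact or $\mathcal E(0)<e_*$.*

*In particular, an exact model in the feedforward gives $\theta=0$ and exponential convergence to zero.*

*Proof.* For $r\geq0$ and $0\le\theta\le1$,
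$$\theta r-\frac{r^2}{\sqrt{r^2+\Phi^2}}\le\theta^2\Phi. \tag{14}$$
Indeed, with $r=\Phi\tan\varphi$ the left side is $\Phi\tan\varphi\,(\theta-\sin\varphi)$. If this is positive, then $\sin\varphi<\theta$ and $\theta-\sin\varphi\le\theta(1-\sin\varphi)\le\theta\cos\varphi$, which proves (14).

Off $\Sigma$, Proposition 4, Assumption 2, and (14) with $r=K|s|$ give
$$\dot W\le-\alpha(W)+\langle s,f+Bu-a_0\rangle\le-\alpha(W)+2\lambda\varepsilon^2\theta^2. \tag{15}$$
By (10), this always holds with $\theta=1$.

First consider a solution that is off $\Sigma$ at a time $t_1$. By (15) it stays in a compact sublevel set of $W$. It therefore never reaches $\Sigma$, and Carathéodory's existence theorem extends it for all time. When $W\geq2$, (15) gives $\dot W\le-\alpha(W)/2$. Consequently
$$W(t)\le\beta(t-t_1),\qquad\beta(t)=\min\Big\{R\geq2:\int_R^\infty\frac{2\,dr}{\alpha(r)}\le t\Big\}. \tag{16}$$
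This bound is finite for $t>t_1$ and does not depend on $W(t_1)$.

The times that any solution spends in $\Sigma$ thus form an initial interval. On that interval, (4), (11), and (12) give $\langle n,\dot\sigma_m\rangle<-\nu|n'|$ almost everywhere. Proposition 3 gives $\langle n,\dot\sigma_m\rangle=\langle n',\dot y\rangle\geq-\nu|n'|$ almost everywhere. So the interval has length zero, and (16) holds with $t_1=0$ for every solution. Each solution stays in a compact set, and for $t>0$ its input is a smooth function of $(x,y,\dot y)$. This proves 2).

Existence from states off $\Sigma$ is again Carathéodory's theorem. Given an initial state in $\Sigma$, approximate it by initial states off $\Sigma$. By local boundedness, the corresponding solutions stay in one compact set for a common short time. By (16), they stay in one compact set afterward. They are therefore uniformly Lipschitz, and a subsequence converges locally uniformly. The limit satisfies (16), so it avoids $\Sigma$ for $t>0$. The vector field is continuous in the state there, and dominated convergence shows that the limit is a solution. This proves 1).

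Finally, (15) gives
$$d(\sigma_m,y)\le\sqrt{W(t_1)}\,e^{-\lambda(t-t_1)}+\varepsilon\theta.$$
Applying Proposition 1 successively $m$ times,
$$\mathcal E(t)\le\Gamma^m\max\{\mathcal E(t_1),\sqrt{W(t_1)}\}\,e^{-\lambda'(t-t_1)}+\Gamma^m\varepsilon\theta .$$
If $\mathcal E(0)<e_*$, take $t_1=0$ and use $W(0)\le\mathcal E(0)^2$. Otherwise take $t_1=t_0$ and use (16) together with $\mathcal E\le\sqrt W+m\pi$. If $M$ is compact, its diameter bounds $\mathcal E$ on the initial interval. This proves 3). ∎

*Remark 2.* With $u_0=0$ the controller needs only the bounds in Assumptions 1–3, and it does not use the highest derivative of the reference. Its input is then Lipschitz on $[t_0,\infty)$, uniformly over all initial states, even for discontinuous disturbances.

*Remark 3.* If $M$ is a connected open set of collision-free configurations, every solution stays in a compact subset of $M$. Collision avoidance is thus part of the theorem.

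### D. Adaptive Sliding Control

The residual error in (13) can be removed when the uncertainty is parametric.

**Assumption 4.** The system has $m=1$ and the form $\mathcal M_\mu(q)D^\mu_t\dot q+k_\mu(q,\dot q)=u$. Here $\mathcal M_\mu$ is the inertia and $D_t^\mu$ is the covariant derivative of the kinetic energy metric. Both $\mathcal M_\mu$ and $k_\mu$ are smooth and linear in an unknown constant vector $\mu$, with $|\mu|<\bar\mu$ for a known $\bar\mu$.

Choose $W_*>0$ so small that $d(q,y)$ is bounded away from $\pi/2$ from below on $\{W\le2W_*\}$. On that set define the reference velocity $v_r=F(q,y)$. By Koszul's formula, there is a known bounded regressor $Z$ with
$$\mathcal M_\mu D_t^\mu v_r+k_\mu=Z(x,y,\dot y)\mu.$$
Let $\psi(W)$ be a smooth cutoff, equal to one for $W\le W_*$ and zero for $W\geq2W_*$. Set
$$u_0=\psi Z\hat\mu,\qquad\hat\mu=\frac{\bar\mu\,\vartheta}{\sqrt{1+|\vartheta|^2}},\qquad\dot\vartheta=-\psi Z^\top(\dot q-v_r). \tag{17}$$
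This is the Slotine–Li law [8] in a Bregman form, as in [9], [19]. Since $u_0$ is bounded, $K$ can be chosen to satisfy (10) for all $\vartheta$.

**Theorem 2.** *Under Assumptions 1–4, the controller (11), (17) has all the properties in Theorem 1. If $\varepsilon$ is sufficiently small, then $\mathcal E(t)\to0$ for every initial state and every $\vartheta(0)$.*

*Proof.* The proof of Theorem 1 applies because (10) holds, $\dot\vartheta$ is bounded, and adaptation is inactive near $\Sigma$. For small $\varepsilon$, every solution eventually has $\psi=1$ and $\mathcal E\le2\Gamma\varepsilon<e_*$.

From then on $W=d(\sigma_1,y)^2$. As a function of $\dot q$, this has a minimum at $v_r$ with Hessian $2G^\top G$. Put $\tilde v=\dot q-v_r$, which is $O(\varepsilon)$. Compactness gives $\langle s,\tilde v\rangle\geq c_1|\tilde v|^2$ with $c_1>0$ when $\varepsilon$ is small. Consider
$$V=\tfrac12\langle\mathcal M_\mu\tilde v,\tilde v\rangle+\bar\mu\sqrt{1+|\vartheta|^2}-\mu^\top\vartheta\geq0.$$
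Differentiating along the closed loop,
$$\dot V=\langle\tilde v,u-Z\mu\rangle-\langle\tilde v,Z(\hat\mu-\mu)\rangle=\langle\tilde v,u-u_0\rangle\le-c_2|\tilde v|^2$$
with $c_2>0$. The derivative of $|\tilde v|^2$ is bounded, so Barbalat's lemma gives $\tilde v\to0$. Hence $d(\sigma_1,y)\to0$, and Proposition 1, applied from arbitrarily late times, gives $\mathcal E\to0$. ∎

## V. RESULTS FOR RIGID-BODY ATTITUDE

For the rigid body of [9], symmetry allows a closed-form version of the design. The dynamics are
$$J\dot\omega=-\omega\times J\omega+M_b+d_b.$$
The inertia is unknown with $\underline JI\preceq J\preceq\bar JI$ for known positive bounds. The unknown torque $d_b(t,q,\omega)$ is measurable in time and continuous in the state, with $|d_b|\le\mathcal D(q,\omega)$ for a known continuous $\mathcal D$.

Let $q_e=q_d^*\otimes q$, with rotation matrix $R_e$, and let $\omega_e=\omega-R_e^\top\omega_d$. Put $\xi=\omega_e/(2\lambda)$. The unnormalized lead of $q_e$ is
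$$z=q_e+\dot q_e/\lambda=q_e\otimes(1,\xi),\qquad z^\circ=q_e^\circ-\vec q_e^{\,\top}\xi,\qquad|z|^2=1+|\xi|^2.$$
Define
$$W=|z|^2\big(1+(z^\circ)^{-2}\big)-2,\qquad s=\frac{\partial W}{\partial\omega_e}=\frac1\lambda\Big[\big(1+(z^\circ)^{-2}\big)\xi+\frac{|z|^2}{(z^\circ)^3}\,\vec q_e\Big],$$
$$K=\frac{\bar J|\omega|^2+\mathcal D}{\underline J}+|\omega_e||\omega_d|+|\dot\omega_d|+2\lambda^2|z|^2(1+|\xi|).$$
Both $W$ and $s$ are unchanged when $q_e$ flips sign. Near the target, $\lambda^2s$ agrees to first order with the sliding variable of [9].

**Theorem 3.** *For the rigid body above, let $\omega_d$ be any $C^1$ signal, let $\varepsilon>0$, and apply*
$$M_b=-\frac{\bar JK^2s}{\sqrt{K^2|s|^2+\lambda^2\varepsilon^4}}\quad(z^\circ\neq0),\qquad M_b=-\bar JK\frac{\vec q_e}{|\vec q_e|}\quad(z^\circ=0).$$
*Solutions exist for all time from every initial state. Along each of them, $z^\circ\neq0$ and the torque is continuous for $t>0$, and*
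$$W(t)\le\min\Big\{W(0)e^{-\lambda t},\ \frac{2}{\sinh^2(\lambda t/2)}\Big\}+\varepsilon^2. \tag{18}$$
*The error rotation angle is at most $2\sqrt{2W}$, and $|\omega_e|\le2\lambda\sqrt W$.*

*Proof.* Let $\varsigma=\mathrm{sgn}_+(z^\circ)$, equal to $+1$ at zero, and let $\mathbf 1$ be the identity quaternion. Let $\phi$ be the angle between $z$ and $\varsigma\mathbf 1$. With $A=\tan\phi$, $S=\sin\phi$, and $Y=|\xi|$, one has $W=A^2+Y^2$. The rotation angle is at most $2(\phi+\arctan Y)$, which gives the last two bounds.

Take the nominal acceleration
$$a_0=-2\lambda^2\big(|z|^2\xi+\varsigma|z|(\vec q_e+q_e^\circ\xi)\big).$$
If $\dot\omega_e=a_0$, quaternion multiplication gives
$$\dot z=\lambda\varsigma|z|\,\mathbf 1-\lambda\big(Y^2+\varsigma|z|q_e^\circ\big)z. \tag{19}$$
Thus $\dot\phi=-\lambda\sin\phi$, and $\frac{d}{dt}A^2=-2\lambda A^2\sqrt{1+A^2}$. Since $\xi^\top(\vec q_e+q_e^\circ\xi)=\xi^\top\vec z$ and $|\vec z|=|z|S$,
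$$\tfrac{d}{dt}Y^2\le2\lambda(1+Y^2)Y(S-Y)\le\lambda\big(S^2+\tfrac12S^4-Y^2-\tfrac12Y^4\big).$$
Now $S^2+\frac12S^4\le A^2$ and $1+\frac12Y^2\geq\sqrt{1+Y^2}$. By convexity of $r\sqrt{1+r}$, the nominal dynamics satisfy
$$\dot W\le-\lambda\big(A^2\sqrt{1+A^2}+Y^2\sqrt{1+Y^2}\big)\le-\lambda W\sqrt{1+W/2}.$$

The actual dynamics are $\dot\omega_e=f+J^{-1}M_b$, where
$$f=J^{-1}(d_b-\omega\times J\omega)+\omega_e\times R_e^\top\omega_d-R_e^\top\dot\omega_d .$$
The gain satisfies $|f|+|a_0|\le K$. So for $z^\circ\neq0$, (14) gives
$$\dot W\le-\lambda W\sqrt{1+W/2}+\lambda\varepsilon^2. \tag{20}$$
Where $z^\circ=0$ one has $\vec q_e\neq0$, and (19) gives
$$\dot z^\circ=\lambda|z|-\frac{\vec q_e^{\,\top}(\dot\omega_e-a_0)}{2\lambda}\geq\lambda.$$
No solution can therefore remain on this set. Existence and continuity now follow as in Theorem 1, on each finite time interval.

Finally, $2/\sinh^2(\lambda t/2)$ solves $\dot r=-\lambda r\sqrt{1+r/2}$. By (20), $W-\varepsilon^2$ is a subsolution of this equation wherever it is positive. Comparison with this solution and with $\dot r=-\lambda r$ gives (18). ∎

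## VI. DISCUSSION

This work showed that, for fully actuated systems, the discontinuity forced by topology can be placed where no solution meets it after the initial instant. The placement survives matched uncertainty and reference motion within known bounds. On a general manifold the construction requires the cut time of the chosen metric, while for attitude it is explicit.

Two limitations remain. First, the gain grows with the velocity, cubically in Theorem 3, and actuator saturation is not treated. Second, the results concern Carathéodory solutions with exact measurements. On each sublevel set $\{W\le R\}$ with $R\geq2$, a small measurement error adds a proportionally small term to (15), so that set stays invariant and the discontinuity is still avoided. For states that start very close to $\Sigma$ no such guarantee is made. On a compact manifold, no locally bounded memoryless feedback is globally robust to adversarial measurement noise [20]. Whether a never-crossed discontinuity is compatible with global tracking under a fixed input bound on every compact manifold is left open.
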